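# A Polynomial-Time Approximation Scheme for Planar Image Classification with Baddeley's Euclidean Delta Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of the optimal Bayes estimator of a binary image under Baddeley's delta loss. The lattice is a planar rectangle with $n$ sites, distances are Euclidean and cut off at $c$, and the exponent $p$ is a fixed positive integer. Given the sitewise posterior risks and their minimizers (for $p=2$, just the posterior mean distances), we find an image whose risk is within a factor $1+\epsilon$ of the minimum. This takes $n(2c)^\kappa$ operations, where $\kappa$ depends only on $p$ and $\epsilon$, so the cost is polynomial even when distances are not truncated. Exact computation for $p=2$ and $c>1$ is NP-hard, already for an Ising prior with Gaussian noise. For the Hausdorff case $p=\infty$ with $c\ge3$, no polynomial-time approximation scheme exists unless P = NP.

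**Keywords:** Bayesian imaging; Distance transform; Fréchet mean of a random set; Approximation scheme; Dynamic programming.

## 1 Introduction

A restored image can have nearly all its pixels right and still be a poor picture, because a thin line or a small object has disappeared. Baddeley (1992) therefore proposed to compare two binary images through the distance from each site to the nearest black site. His delta metric is the $L^p$ distance between these two functions, truncated at a level $c$.

In Bayesian imaging the natural place for such a metric is the loss function. The optimal Bayes estimator (OBE) is then the image of least posterior expected loss. For the classical losses the minimization is well understood. Misclassification loss is minimized site by site, and the posterior mode of a binary Ising model with independent noise is a minimum cut (Greig, Porteous, and Seheult 1989).

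Following Rue (1995), Frigessi and Rue (1995) introduced the OBE for the delta loss. They estimate the posterior mean distances by Markov chain Monte Carlo, and then look for the image whose distance function is closest to these means. In this second step they fix some pixels by local tests and run simulated annealing on the others. The tests settle fewer pixels as $c$ grows, and the cooling schedules used in practice carry no guarantee. Rue and Syversveen (1998) applied the loss to object recognition. Baddeley and Molchanov (1998) averaged random sets by restricting a similar search to the level sets of the mean distance function. To our knowledge it has remained unknown whether the Bayes risk can be approached in polynomial time.

The closest algorithmic results do not answer this question. The shifting method of Hochbaum and Maass (1985) would enumerate configurations on windows wider than $c$, at a cost exponential in a power of $c$. There are approximation schemes for Euclidean facility location (Arora, Raghavan, and Rao 1998; Cohen-Addad, Feldmann, and Saulpic 2021), but they rely on two features that the delta loss lacks. First, a site never suffers when a facility comes closer. Second, a small *relative* error in the distances is harmless. Here a site may be a thousand pixels from the object, with that distance known to a fraction of a pixel.

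In this paper we give an approximation scheme for the planar Euclidean case whose cost is linear in $n$ and polynomial in $c$. The main point is that an image can be described, as accurately as the loss requires, by a bounded number of bits for each square of a quadtree. We borrow shifted dissections with logarithmically large interfaces from Arora (1998), guidance by a reference solution from Cohen-Addad et al. (2021), and well-separated pairs of squares from Callahan and Kosaraju (1995). The exponent of $c$ is very large, so the result concerns complexity and does not replace annealing in practice.

The paper is arranged as follows. Section 2 proves a stability property of the delta metric. Section 3 states the main theorem and reduces it to two propositions, which are proved in Sections 4 and 5. Section 6 contains the hardness results.

## 2 The Delta Metric Near a Reference Image

Let $\Lambda\subset\mathbb Z^2$ be a rectangle with $n$ sites, let $p$ be a positive integer and let $c\ge1$. We identify an image with its set $B\subseteq\Lambda$ of black sites, and put
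$$d_B(x)=\min_{b\in B}|x-b|,\qquad w(t)=\min\{t,c\}.$$
Here $|\cdot|$ is the Euclidean norm, and a minimum over the empty set is $\infty$. With $\|\cdot\|$ the $\ell^p$ norm over sites, the delta loss between $A$ and $B$ is $n^{-1}\|w(d_A)-w(d_B)\|^p$.

Fix a reference image $A$, write $r_x=d_A(x)$, and let $1/\theta$ be a large integer. A site $x$ is *near* if $r_x\le2c$. Its *anchor* $a(x)$ is then a fixed nearest point of $A$, and we define
$$\rho(x,b)=\left(|x-b|^2+\theta|b-a(x)|^2\right)^{1/2}.$$
The other sites are *far*, and for them $a(x)=x$ and $\rho(x,b)=|x-b|$. Put $\rho_B(x)=\min_{b\in B}\rho(x,b)$.

The extra term discourages a site from using black points far from its anchor. The next lemma shows that this changes little. It is related in spirit to the stability of nearest point maps proved by Chazal, Cohen-Steiner, and Mérigot (2010).

**Lemma 1** *There is $C=C(p)$ such that, for all sufficiently small $\theta$ and all images $A,B$, with $u=w(d_B)-w(d_A)$,*
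$$\|w(\rho_B)-w(d_B)\|\le C\theta^{1/(6p)}\|u\|,\tag{1}$$
$$\sum_{x:\ \min\{r_x,d_B(x)\}\le2c}w\big(\max\{|d_B(x)-r_x|,\,|\rho_B(x)-r_x|\}\big)^p\le C\|u\|^p.\tag{2}$$

**Proof:** Let $\tau=\theta^{1/3}$. For $x\in\Lambda$ and $q\in A\triangle B$ write $s=|x-q|$ and $G_o=|x-o|^2-s^2$. Call $(x,q)$ *admissible* if $s\le2c$ and $G_o\ge-\theta|o-q|^2$ for all $o\in A\cup B$. Call it *exceptional* if, in addition, some $o\in A\cup B$ has $|o-q|\ge1/\tau$ and $G_o\le\tau|o-q|^2$.

For an admissible pair, let $O$ be the one of $A,B$ that does not contain $q$, and set
$$E=\min_{o\in O}\left(G_o+|o-q|^2\right),\qquad e=\sqrt{s^2+E}-s.$$
Then $E$ is a positive integer or $\infty$, and $e\le2d_O(q)$. We first show that
$$\sum_{\text{admissible}}w(e)^p\le C\|u\|^p,\qquad\sum_{\text{exceptional}}w(e)^p\le C\tau\|u\|^p.\tag{3}$$

Since $w(e)\le2|u(q)|$, the pairs with $s<256$ contribute at most $C\|u\|^p$. None of them is exceptional, because an exceptional pair has $2\langle x-q,o-q\rangle\ge(1-\tau)|o-q|^2$ and hence $s\ge1/(4\tau)$.

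For $s\ge256$ let $U$ be the set of lattice points
$$y=q+t(x-q)+\omega,\qquad \tfrac1{256}\le t\le\tfrac18,\quad\omega\perp x-q,\quad|\omega|\le\tfrac18.$$
They belong to $\Lambda$, as $\Lambda$ is a rectangle. By van der Corput's theorem, a compact convex planar set that is symmetric about the origin and has area at least $4k$ contains $k$ opposite pairs of nonzero lattice points (Cassels 1959, Chapter III). So at least $s/64-1$ lattice points of this strip have $0<t\le1/8$. Their spacing along the strip exceeds $1/2$, so at most $s/128$ of them have $t<1/256$. Thus $|U|\ge s/256$.

For $y\in U$ and $o\in(A\cup B)\setminus\{q\}$ we have $|o-q|\ge1$, and so
$$|y-o|^2-|y-q|^2=(1-t)|o-q|^2+tG_o-2\langle\omega,o-q\rangle\ge t\left(G_o+|o-q|^2\right)>0.$$
Hence $y$ determines $q$, as its unique nearest point in $A\cup B$. Since $|y-q|\le s/4\le c/2$, the same inequality gives $|u(y)|\ge w(e)/256$. Therefore
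$$w(e)^p\le C\sum_{y\in U}\frac{|u(y)|^p}{|y-q|}.\tag{4}$$
If $U$ contains a given $y$, then $x-q=\lambda(y-q)+\omega'$ with $8\le\lambda\le256$ and $|\omega'|\le32$. There are $O(|y-q|)$ such sites $x$. Summing (4) gives the first part of (3).

Among the exceptional pairs whose set $U$ contains $y$, take one with the least value $\lambda_1$ of $\lambda$, and let $o$ be its witness. Exceptionality of this pair and admissibility of any other give
$$2\lambda_1\langle y-q,o-q\rangle\ge(1-65\tau)|o-q|^2,\qquad2\lambda\langle y-q,o-q\rangle\le(1+65\tau)|o-q|^2.$$
So $\lambda\le(1+C\tau)\lambda_1$, which leaves $O(\tau|y-q|+1)$ sites. As $|y-q|\ge1/(1024\tau)$, the second part of (3) follows from (4).

Now let $\min\{r_x,d_B(x)\}\le2c$, let $a=a(x)$, and let $b$ be a point of $B$ nearest to $x$, if there is one. If $\rho_B(x)>r_x$, then $(x,a)$ is admissible, and we call its values $E_1,e_1$. If $d_B(x)<r_x$, then $(x,b)$ is admissible, and we call its values $E_2,e_2$. Values not so defined are zero. In all cases
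$$\rho_B(x)^2\le r_x^2+E_1,\qquad r_x^2\le d_B(x)^2+E_2.$$
It follows that $d_B(x)\le\rho_B(x)\le r_x+e_1$ and $r_x\le d_B(x)+e_2$. With (3) this proves (2).

Only near sites with $d_B(x)<\min\{c,\rho_B(x)\}$ contribute to (1). For these, $|a-b|\le3c$, so $e_i\le6w(e_i)$. Moreover $E'=\max\{E_1,E_2\}$ is at least $1$ and at least $|r_x^2-d_B(x)^2|$.

If $|a-b|^2>E'/\tau^2$, each pair used above is exceptional, with the other of $a,b$ as witness, and $\rho_B(x)-d_B(x)\le e_1+e_2$. Otherwise $\rho_B(x)^2\le d_B(x)^2+\tau E'$, and
$$\rho_B(x)-d_B(x)\le\sqrt\tau\left(\sqrt{d_B(x)^2+E'}-d_B(x)\right)\le\sqrt\tau\,(e_1+e_2).$$
Now (1) follows from (3). $\square$

## 3 Nearly Optimal Bayes Estimators

For each site let $Y_x$ be a random variable with values in $[0,c]$. Put
$$\varphi_x(t)=\left(\mathrm E|t-Y_x|^p\right)^{1/p},\qquad F(B)=\big\|\varphi_x(w(d_B(x)))\big\|,$$
and let $\mu_x\in[0,c]$ minimize the convex function $\varphi_x$. If $X$ has the posterior distribution and $Y_x=w(d_X(x))$, then $F(B)^p/n$ is the posterior risk of $B$. Constant $Y_x$ are also allowed, and minimizing $F$ then means finding the distance function nearest to an arbitrary array. We shall use
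$$|\varphi_x(s)-\varphi_x(t)|\le|s-t|\le\varphi_x(s)+\varphi_x(t).\tag{5}$$

An *operation* is an arithmetic operation, root or comparison of real numbers, a table access, or an evaluation of some $\varphi_x$.

**Theorem 1** *Fix a positive integer $p$ and $\epsilon>0$. There are a constant $\kappa$ and a deterministic algorithm which, given a rectangle $\Lambda\subset\mathbb Z^2$, a cutoff $c\ge1$, and the $\varphi_x$ and $\mu_x$, finds in at most $n(2c)^\kappa$ operations an image $M$ with*
$$F(M)\le(1+\epsilon)\min_{B\subseteq\Lambda}F(B).$$

Taking $c=n$ removes the truncation for every nonempty image, and the cost is still polynomial in $n$.

For $p=2$ only the means $\mu_x$ are needed, because
$$n\,\mathrm{Risk}(B)=\|w(d_B)-\mu\|^2+\Sigma,\qquad\Sigma=\sum_x\mathrm{Var}\,w(d_X(x)).$$
Suppose they are replaced by averages $\hat\mu_x$ over $N$ independent posterior draws. Apply the theorem with $Y_x=\hat\mu_x$ and $\epsilon\le1$. If $B^*$ is an OBE, then
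$$\|w(d_M)-\mu\|\le(1+\epsilon)\|w(d_{B^*})-\mu\|+3\|\hat\mu-\mu\|.$$
Since $\mathrm E\|\hat\mu-\mu\|^2=\Sigma/N$, Minkowski's inequality gives
$$\mathrm E\,\mathrm{Risk}(M)\le\left(1+\epsilon+3N^{-1/2}\right)^2\mathrm{Risk}(B^*).$$
The number of draws needed thus depends on neither $n$ nor $c$. We make no claim about the cost of producing them.

The algorithm repeatedly improves a reference image $A$, by searching over descriptions of the following kind. Implied constants may depend on $p$ and $\epsilon$, and never on $n$ or $c$.

Let $J$ be the integer with $c\le2^J<2c$. A *node* is a dyadic square of $\mathbb Z^2$ that meets $\Lambda$ and has side $\ell\in\{1,2,4,\ldots,4^J\}$. The nodes form a forest under inclusion. A node is *active* if $\ell\le2^J$.

For a large constant $K$, let $V^-(Q)$ be the square of side $(2K+1)\ell$ concentric with $Q$. The *scope* of $Q$ is $V(Q)=V^-(\hat Q)$, where $\hat Q\supset Q$ is the dyadic square of side $2\ell$. The scope has diameter at most $7K\ell$, and the scope of each child of $Q$ is $V^-(Q)\subset V(Q)$.

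A *labelling* gives each node a symbol. There are $O(\log^2 2c)$ possible symbols at a root and $O(1)$ at any other node. A *code* is a rule which, from the symbols of an active node $Q$ and its ancestors, computes in $(2c)^{O(1)}$ operations one *forbidden* subset and $O(1)$ *required* subsets of $V(Q)\cap\Lambda$. Symbols that would require an empty set are not allowed. An image *obeys* the labelling if it misses every forbidden set and meets every required set.

The *path* of a site $x$ consists of the nodes containing $a(x)$. Using only the sets on this path, define
$$\underline\rho(x)=\min_{b\in\Lambda\text{ not forbidden}}\rho(x,b),\qquad\overline\rho(x)=\min_{I\text{ required}}\ \max_{b\in I}\rho(x,b).$$
These numbers enclose $\rho_B(x)$ whenever $B$ obeys the labelling. The *charge* of $x$ is
$$\psi_x=\max\left\{\varphi_x\big(\min\{\underline\rho(x),\mu_x\}\big),\ \varphi_x\big(\max\{w(\overline\rho(x)),\mu_x\}\big)\right\}.$$
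Let $F_\theta$ be defined like $F$, with $\rho_B$ in place of $d_B$.

**Proposition 1** *Given $\epsilon>0$ and a sufficiently small constant $\theta$, there are a constant $K$ and a code, built from $A$ and $\mu$, such that every image $B$ obeys a labelling with*
$$\|\psi\|\le F_\theta(B)+\epsilon\big(F(A)+F(B)\big).$$

**Proposition 2** *For any code one can find, in $n(2c)^{O(1)}$ operations, an image $M$ such that $F_\theta(M)\le(1+\epsilon)\|\psi\|$ for every labelling that is obeyed by some image.*

**Proof of Theorem 1:** Let $\epsilon\le1/10$. By (1) and (5) we can fix $\theta$ so that $|F_\theta(B)-F(B)|\le\epsilon(F(A)+F(B))$ for all images $A,B$. Apply this to $M$ and to a minimizer $B^*$ of $F$. The two propositions give
$$F(M)\le F(B^*)+5\epsilon\big(F(A)+F(B^*)\big).\tag{6}$$

Start from $A=\{x:\mu_x<1/2\}$. By (5), each site of $A\triangle B^*$ contributes at least $4^{-p}$ to $F(B^*)^p$. Each such site affects at most $9c^2$ truncated distances, by at most $c$ each. Hence $F(A)\le37c^3F(B^*)$. After $O(\log2c)$ replacements of $A$ by $M$, inequality (6) gives $F(M)\le(1+21\epsilon)F(B^*)$. Rescaling $\epsilon$ completes the proof. $\square$

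## 4 Local Conditions Describing an Image

We now prove Proposition 1. Each near site travels down its path, at most until a black point that matters to it is about to leave the scope. We show that the sites stopped at a node look at the scope from essentially a bounded number of directions. A few bits then describe what they see.

For a near site $x$, let $\nu_x$ be the largest number not exceeding $\max\{\mu_x,r_x\}$ whose square belongs to $\theta\mathbb Z$. Then $r_x\le\nu_x\le2c$. Also $\rho(x,b)<\mu_x$ implies $\rho(x,b)\le\nu_x$, because $\rho(x,b)^2\in\theta\mathbb Z$.

Fix an image $B$ for the analysis, and put
$$h_x=w\big(\max\{|d_B(x)-r_x|,\ |\rho_B(x)-r_x|,\ \nu_x-r_x\}\big)$$
at near sites, and $h_x=0$ elsewhere. A nonzero $h_x$ is at least $\theta/(5c)$. By (2) and (5),
$$\|h\|\le C\big(F(A)+F(B)\big).\tag{7}$$

If $x$ is near and $\rho_B(x)\le3c$, fix a point $b(x)\in B$ attaining $\rho_B(x)$, and call it the *server* of $x$. Every near site with $h_x<c$ has a server. A point $b\in B$ is *relevant* to $x$ if it is the server or if $\rho(x,b)\le\nu_x$. Relevant points lie within $5c$ of $a(x)$, hence in the scope of the largest active node on the path of $x$.

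Until the end of Lemma 4, fix an active node $Q$ of side $\ell$, put $S=7K\ell$, and consider only near sites anchored in $Q$. Write $g(x,b)=\rho(x,b)-r_x$. Let $D(x,y)$ be $S$ times the Lipschitz constant of $b\mapsto g(x,b)-g(y,b)$ on $V(Q)$.

This difference is nonpositive at $a(x)$ and nonnegative at $a(y)$, and $\rho(x,\cdot)$ is 2-Lipschitz. So for $b\in V(Q)$,
$$|g(x,b)-g(y,b)|\le D(x,y)\le4S,\qquad|g(x,b)|\le2S.\tag{8}$$
If $r_x\ge2S$, the gradient of $\rho(x,\cdot)$ on the convex hull of the scope is $-v_x+O(S/r_x)$, where $v_x=(x-a(x))/r_x$. Hence, with an absolute constant $C$,
$$D(x,y)\le CS\left(|v_x-v_y|+S/r_x+S/r_y\right)\qquad\text{if }r_x,r_y\ge2S.\tag{9}$$

A *block* consists of a dyadic square $Q'\subset V(Q)$ of side $\ell$ and a unit vector $\mathbf f$, subject to the following conditions. The vector from the center of $Q$ to that of $Q'$ is $L\mathbf e$, with $|\mathbf e|=1$ and $L\ge\sqrt K\ell$, and $\mathbf f\perp\mathbf e$. A site $x$ *faces* the block if $x-a(x)=\xi_x\mathbf e+\zeta_x\mathbf f$ with $\zeta_x\ge0$. For such a site define
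$$\gamma_\beta(x)=(1+\theta/2)L^2-2L(\xi_x+\beta\zeta_x),$$
which is nonincreasing in $\beta$. If $Q'$ meets $B$, put
$$\sigma(b)=\min_{a\in A\cap Q}\frac{\langle b-a,\mathbf f\rangle}{\langle b-a,\mathbf e\rangle},\qquad\sigma=\max_{b\in B\cap Q'}\sigma(b).$$
The single slope $\sigma$ summarizes the effect of $B\cap Q'$ on all facing sites.

**Lemma 2** *Let $K$ be large enough in terms of $\theta$. If $x$ faces a block and $b\in B\cap Q'$, then $|\sigma|\le1$ and, with $\gamma=\gamma_\sigma(x)$,*
$$\rho(x,b)^2-r_x^2\ge\gamma-|\gamma|/2+\theta L^2/4,\tag{10}$$
$$d_B(x)^2-r_x^2\le\gamma+|\gamma|/2-\theta L^2/4.\tag{11}$$

**Proof:** Let $\eta=K^{-1/2}$. For $a\in A\cap Q$ write $b-a=L_a(\mathbf e+\sigma_a\mathbf f)$. Then $L_a=L(1+O(\eta))$, $\sigma_a=O(\eta)$, and
$$|x-b|^2-|x-a|^2=L^2-2L_a(\xi_x+\sigma_a\zeta_x)+O(\eta L^2).$$
Taking $a=a(x)$ and using $\sigma_a\ge\sigma(b)$ bounds $|x-b|^2-r_x^2$ from above. Taking the $a$ that attains $\sigma(b)$ and using $|x-a|\ge r_x$ bounds it from below. With $\gamma'=\gamma_{\sigma(b)}(x)$ we obtain
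$$|x-b|^2-r_x^2=\gamma'-\theta L^2/2+O(\eta)(L^2+|\gamma'|).$$
The same formula holds for $\rho(x,b)^2-r_x^2$, with $+\theta L^2/2$ in place of $-\theta L^2/2$.

For large $K$ both errors are at most $\theta L^2/4+|\gamma'|/2$. Since $\gamma'\ge\gamma$ and $t\mapsto t-|t|/2$ is increasing, (10) follows. For (11), take the $b$ that attains $\sigma$. $\square$

Say that $x$ is *$t$-aligned* with a block meeting $B$ if it faces the block and
$$L^2+|\gamma_\sigma(x)|\le t(r_x+t).$$
Put $C_0=100/\theta$.

**Lemma 3** *For a block meeting $B$ the following hold, with an absolute constant $C$.*

1. *Two $t$-aligned sites satisfy $D(x,y)\le C(S/L)^2t$. If $t\le L/C$, a $t$-aligned site has $r_x\ge t$ and $\zeta_x\ge r_x/2$.*
2. *If $x$ faces the block, $h_x<c$, $h_x\le t$ and $\gamma_\sigma(x)\le12t(r_x+t)$, then $x$ is $C_0t$-aligned.*

**Proof:** Let $x$ be $t$-aligned with $t\le L/2$. Then $r_x\ge L^2/(2t)\ge t$, and
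$$2Lr_x|\langle v_x,\mathbf e+\sigma\mathbf f\rangle|\le2L^2+|\gamma_\sigma(x)|\le4tr_x.$$
As $\langle v_x,\mathbf f\rangle\ge0$ and $|\sigma|\le1$, the vector $v_x$ is within $O(t/L)$ of the unit vector along $\mathbf f-\sigma\mathbf e$. This proves the second assertion of part 1. The first follows from (9) if $t<L^2/(4S)$, and from (8) otherwise.

For part 2, combine (11) with $d_B(x)^2-r_x^2\ge-2r_xt$. If $\gamma\le0$ we get $\theta L^2/4+|\gamma|/2\le2r_xt$. If $\gamma>0$ we get $\theta L^2/4\le20t(r_x+t)$. Either bound suffices. $\square$

The *ring* of $Q$ is $V(Q)\setminus V^-(Q)$. Each dyadic square of side $\ell$ in the ring gives two blocks, both with $L\ge S/7$, and every site faces at least one of the two. For a block in the ring define the nested sets
$$Z(\beta)=\{x\text{ facing the block}:\ \gamma_\beta(x)\le2(\nu_x^2-r_x^2)\}.$$
Let $Z(-\infty)$ be empty, and let $Z(\infty)$ consist of all facing sites.

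Put $k=2(4K+2)^2+1$, which exceeds the number of blocks. The *spread* of a set $Z$ of sites is the least value of $\sum_{x\in Z}\min_yD(x,y)^p$ over all choices of at most $k$ centers $y$ among the near sites anchored in $Q$. Spread is monotone under inclusion. Neither the spread nor the sets $Z(\beta)$ depend on $B$.

**Lemma 4** *Let $K$ be large enough in terms of $\theta$. Let $\mathcal R$ be a set of sites all of whose relevant points lie in $V(Q)$. For each block in the ring there is a $\beta$ such that $Z=\mathcal R\cap Z(\beta)$ has the following properties.*

1. *It contains every facing site of $\mathcal R$ that has a relevant point in $Q'$.*
2. *Its spread is at most $C_2\sum_{x\in Z}h_x^p$, where $C_2=C_2(p,\theta,K)$.*

**Proof:** If $Q'$ misses $B$, take $\beta=-\infty$. Otherwise take the least $\beta\in[\sigma,\infty]$ with the first property.

Call $x$ *simple* if $h_x=c$, or if $x$ is $C_0h_x$-aligned with some block meeting $B$. For each block choose as a center one of the sites so aligned with it, if there are any, with $h$ as small as possible. One further center remains at our disposal. Every simple site has $D(x,y)=O(h_x)$ for some center $y$, by Lemma 3 if it is aligned and by (8) if $h_x=c$.

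If $h_x<c$ then $2(\nu_x^2-r_x^2)\le4h_x(r_x+h_x)$. So when $\beta=\sigma$, Lemma 3 shows that all sites of $Z$ are simple, and we are done.

Suppose $\beta>\sigma$. Some facing $y\in\mathcal R$ with a relevant point in $Q'$ belongs to no $Z(\beta')$ with $\beta'<\beta$. In particular $\gamma_\sigma(y)>2(\nu_y^2-r_y^2)\ge0$. By (10), every $b\in B\cap Q'$ has $\rho(y,b)>\nu_y$, so the relevant point is the server of $y$. Put $g_0=g(y,b(y))>0$. Then (10) gives
$$\gamma_\sigma(y)/2+\theta L^2/4\le g_0(2r_y+g_0),\tag{12}$$
so $y$ is $C_0g_0$-aligned. Take $y$ as the last center. We claim that
$$D(x,y)\le C_1(h_x+g_0)\qquad\text{for all }x\in Z\text{ with }h_x<c,\tag{13}$$
where $C_1$ depends on $\theta$ but not on $K$.

If $C_0g_0>L/C$, with $C$ from Lemma 3, the claim follows from $D\le4S\le28L$. Otherwise $r_y\ge g_0$ and $\zeta_y\ge r_y/2$. Then $\beta$ is finite and $\gamma_\beta(y)\ge0$, so by (12),
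$$2L(\beta-\sigma)\zeta_y\le\gamma_\sigma(y)\le6g_0r_y.$$
Thus $L(\beta-\sigma)\le6g_0$, and each $x$ in (13) satisfies
$$\gamma_\sigma(x)\le4h_x(r_x+h_x)+12g_0r_x.$$
Both $x$ and $y$ are therefore $C_0(h_x+g_0)$-aligned. Lemma 3 and $S/L\le7$ give (13).

By (13), the center $y$ takes care of the sites with $g_0/2\le h_x<c$. It remains to consider $x\in Z$ with $h_x<\min\{c,g_0/2\}$. Its server $b(x)$ lies in $V(Q)$. The function $g(y,\cdot)-g(x,\cdot)$ is at least $g_0/2$ at $b(x)$ and at most $0$ at $a(y)$. By (13), its Lipschitz constant on the scope is at most $2C_1g_0/S$. Hence, for $K$ large,
$$|b(x)-a(y)|\ge\frac{S}{4C_1}\ge(\sqrt K+2)\ell.$$
So $b(x)$ lies in a block that $x$ faces. For that block, (10) gives $\gamma_\sigma(x)\le4h_x(r_x+h_x)$. By Lemma 3, $x$ is simple. $\square$

The code cannot afford to record the sum $\sum h_x^p$ at every node. It records instead an upper bound that varies slowly along the tree.

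**Lemma 5** *Given numbers $z_Q\ge0$ on the nodes of one tree, there are $m_Q\ge z_Q$ with $\sum m_Q\le22\sum z_Q$. They are either all zero, or powers of $8$ whose ratios between parent and child lie in $\{1/8,1,8\}$.*

**Proof:** Unless all $z_Q$ vanish, round $\max_{Q'}z_{Q'}8^{-\mathrm{dist}(Q,Q')}$ up to a power of $8$, where $\mathrm{dist}$ is the distance in the tree. At most $5^i$ nodes are at distance $i$ from a given node, and $8\sum_{i\ge0}(5/8)^i<22$. $\square$

We can now define the code. It uses a small negative power of two $\delta$ and a large integer $q$.

(a) *Budgets.* Each node has two budgets $m_Q$ and $m'_Q$. At a root the symbol gives each as $0$ or as $8^i$ with $|i|=O(\log2c)$. At any other node it gives the factors, in $\{1/8,1,8\}$, by which the parent's budgets are multiplied. The remaining items concern active nodes.

(b) *Stopping.* A node of side $2^J$ receives the set $\mathcal R_Q$ of all near sites anchored in it. At any active node, take for each block of the ring the largest set $\mathcal R_Q\cap Z(\beta)$ of spread at most $m_Q$. The sites in the union $Z_Q$ of these sets *stop* at $Q$. The others pass to the child containing their anchor, if $Q$ is not a leaf. Forbid every $b$ in the ring with $\rho(x,b)\le\nu_x$ for some $x\in\mathcal R_Q\setminus Z_Q$.

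Split $Z_Q$, by a fixed rule, into at most $k^2$ nonempty groups $G$, each with a center $y$. Writing $D_x=D(x,y)$ for $x\in G$, we can do this so that $\sum_{x\in Z_Q}D_x^p\le km_Q$.

(c) *Pieces.* Cut $V(Q)\cap\Lambda$ into pieces by the dyadic squares of side $\max\{1,\delta\ell\}$. The symbol declares each piece either forbidden or required.

(d) *Thresholds.* If some piece is required, do the following for each group $G$. Define $z$ and $H_x$ by
$$|G|^{1/p}z=\Big(\sum_{x\in G}D_x^p\Big)^{1/p}+28K(m'_Q)^{1/p},\qquad H_x=z+2D_x,$$
and require $\{b\in V(Q)\cap\Lambda:g(y,b)\le z\}$.

Choose $-z=t_0\le\dots\le t_q=\max_GH_x$ so that the function
$$t\mapsto\sum_{x\in G}H_x^{p-1}\min\{t,H_x\}$$
has equal increments, and put $t_{q+1}=\infty$. For each required piece $P$ the symbol names an index $i\in\{0,\dots,q\}$. Forbid $\{b\in P:g(y,b)<t_i\}$ and require $\{b\in P:g(y,b)\le t_{i+1}\}$.

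The numbers of symbols and of required sets are as prescribed in Section 3. Only $O(c^2)$ sites are anchored in an active node, so spreads can be computed by enumerating the centers.

**Proof of Proposition 1:** We first choose the labelling. Consider an ideal version of (b) that uses the sets of Lemma 4, and denote its sets by $\mathcal R^\circ_Q$ and $Z^\circ_Q$. A site that is passed on has no relevant point in the ring, so the hypothesis of Lemma 4 holds again at the child.

By Lemma 5 choose $m_Q\ge C_2\sum_{Z_Q^\circ}h_x^p$. Because spread is monotone and the sets $Z(\beta)$ are nested, induction down the tree gives
$$\mathcal R_Q\subseteq\mathcal R_Q^\circ,\qquad Z_Q\supseteq\mathcal R_Q\cap Z_Q^\circ.$$
Thus all points relevant to a site of $\mathcal R_Q$ lie in $V(Q)$, and (b) forbids no point of $B$.

The sets $Z_Q$ are now determined. Use Lemma 5 again to choose $m'_Q\ge\sum_{Z_Q}h_x^p$. Each site stops at most once in either process, so
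$$\sum_Q(m_Q+m'_Q)\le C\|h\|^p.\tag{14}$$
From here on $C$ depends on $p,\theta,K$ only. Nonzero values of $h_x$ lie in $[\theta/(5c),c]$ and the trees have depth $2J$. The root budgets constructed in Lemma 5 therefore lie in the range allowed by (a).

In (c), require exactly the pieces that meet $B$. For (d), let $z_0$ be the minimum of $g(y,\cdot)$ on $B\cap V(Q)$. For $x\in G$, the minimum of $g(x,\cdot)$ on that set has absolute value at most $h_x$ if $h_x<c$, and at most $2S\le28Kc$ in any case. By (8), $|z_0|\le D_x+28Kh_x$ for every $x\in G$, whence $|z_0|\le z$. We may therefore choose each index so that
$$t_i\le\min_{b\in B\cap P}g(y,b)\le t_{i+1}.$$
With these choices $B$ obeys the labelling.

To bound the charges, we find numbers $\mathrm{err}_x\ge0$ with
$$\min\{\underline\rho(x),\mu_x\}\ge\min\{\rho_B(x),\mu_x\}-\mathrm{err}_x,\qquad w(\overline\rho(x))\le w(\rho_B(x))+\mathrm{err}_x.\tag{15}$$
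Since $\underline\rho\le\rho_B\le\overline\rho$ and $\mu_x$ minimizes $\varphi_x$, (5) then gives $\psi_x\le\varphi_x(w(\rho_B(x)))+\mathrm{err}_x$.

Let $x$ be near. Let $Q$ be the node where it stops, or its leaf if it never stops. A point outside $V(Q)$ lies in the ring of an active ancestor or is more than $5c$ from $a(x)$. If it is not forbidden on the path of $x$, it therefore has $\rho(x,b)\ge\mu_x$. The server of $x$, if there is one, lies in $V(Q)$. So (15) holds provided that
$$\overline\rho(x)\le\rho(x,b)+\mathrm{err}_x\qquad\text{for all }b\in V(Q)\cap\Lambda\text{ not forbidden at }Q.\tag{16}$$

If $x$ never stops, the pieces at its leaf are single sites and (16) holds with $\mathrm{err}_x=0$. The same is true if no piece is required. Otherwise let $x\in G$, and for each required piece $P$, with index $i$, put
$$e_{x,P}=\min\{t_{i+1},H_x\}-\min\{t_i,H_x\}\in[0,2H_x].$$
Let $b\in P$ be not forbidden, so that $g(y,b)\ge t_i$. There are two cases.

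- If $t_{i+1}\le H_x$, every $b'$ in the set required by (d) in $P$ has $g(x,b')\le g(x,b)+e_{x,P}+\delta D_x$, by the definition of $D$.
- If $t_{i+1}>H_x$, then $g(x,b)\ge t_i-D_x\ge z+D_x-e_{x,P}$. The first set required in (d) gives $\overline\rho(x)-r_x\le z+D_x$.

So (16) holds with $\mathrm{err}_x=\delta D_x+\max_Pe_{x,P}$. The choice of the thresholds gives, for each $P$,
$$\sum_{x\in G}e_{x,P}^p\le2^{p-1}\sum_{x\in G}H_x^{p-1}e_{x,P}\le\frac{2^p}{q}\sum_{x\in G}H_x^p\le\frac Cq(m_Q+m'_Q).$$
There are at most $C\delta^{-2}$ pieces. By (14),
$$\sum_{x\text{ near}}\mathrm{err}_x^p\le C\left(\delta^p+\delta^{-2}q^{-1}\right)\|h\|^p.\tag{17}$$

For a far site use the pieces of the largest active node on its path. They cover all sites within $c$ of $x$ and have diameter at most $4\delta c\le c/2$. So (15) holds with $\mathrm{err}_x=4\delta c$, and with $\mathrm{err}_x=0$ if $d_B(x)>3c/2$. A far site with $d_B(x)\le3c/2$ has $r_x-d_B(x)\ge c/2$. By (2) and (5), these errors have norm at most $C\delta(F(A)+F(B))$.

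In view of (7) and (17), it remains to take $\delta$ small and then $q$ large. $\square$

## 5 Dynamic Programming over the Local Conditions

We now prove Proposition 2. The lattice is cut repeatedly into slightly overlapping tiles. Large nodes near a cut keep the same symbol on both sides. Small nodes near a cut may be labelled separately on each side, and their sites are then charged more than once.

Let $W=O(J+1)$ be a power of two, larger than $14K$ and so large that
$$(1+28K/W)^{2(J+2+\log_2W)}\le1+\epsilon.\tag{18}$$
The stages are $j=J+1,J,\dots,-\log_2W$. At stage $j$ a shifted grid cuts $\mathbb Z^2$ into square tiles of side $W2^j$. For a tile $T$ and $i=0,1,2$, let $T^{(i)}$ be the set of sites within distance $7Ki\,2^j$ of $T$ in the maximum norm. At the last stage $T^{(2)}=T$ is a single site.

A *subproblem* consists of a stage and three further items:

- rectangles $R_0\subseteq R_1\subseteq R_2\subseteq\Lambda$, of which the first two may be empty;
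- a set of *fixed* nodes, closed under taking ancestors, together with their symbols;
- a list of required sets of these nodes.

Initially all three rectangles equal $\Lambda$, no node is fixed and the list is empty. A subproblem at stage $j$ is divided as follows.

1. Choose a shift of the grid. For $j\le J$, call a node *shared* if its side is at least $2^j$, its scope meets $R_2$, and its scope meets $T^{(2)}$ for at least two tiles $T$. Ancestors of shared nodes are shared. At stage $J+1$ no node is shared.
2. Fix symbols for the shared nodes not yet fixed. If such a node meets $R_0$, add its required sets to the list.
3. Hand each listed set to one tile $T$ such that the set meets $R_1\cap T^{(1)}$.
4. For each tile with $R_2\cap T^{(2)}\ne\emptyset$, form a subproblem. It has the rectangles $R_i\cap T^{(i)}$, the fixed nodes whose scopes meet $R_2\cap T^{(2)}$, and the sets handed to $T$.

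After the last stage $R_2=\{a\}$ is a single site, and all nodes whose scopes contain $a$ are fixed. If the list is nonempty, then $a$ belongs to every listed set and is painted black. This is permitted only if no fixed node forbids $a$. The value of this terminal subproblem is $\sum_{x:a(x)=a}\psi_x^p$.

The value of any other subproblem is the least sum of the values of its parts, over all permitted choices. It is infinite if there are none. Let $M$ be the set of sites painted in an optimal solution of the initial subproblem.

**Proof of Proposition 2:** *Number of operations.* At a stage $j\le J$, the rectangle $R_2$ has diameter $O(W2^j)$, so there are $O(1)$ parts. A node of side $2^i$ that is fixed after step 2 was shared at some stage in $[j,i]$. It lies within $O(2^i)$ of a grid line of that stage, and within $O(2^i)$ of $R_2$.

There are thus $O((i-j+1)W2^{j-i})$ such nodes if $2^i\le W2^j$, and $O(1)$ otherwise. In total $O(W+J)=O(\log2c)$ nodes are fixed. Since $W2^J=O(4^J)$, they belong to $O(1)$ trees determined by $R_2$.

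A tree in which each node has at most four children has $2^{O(m)}$ ancestor-closed subsets of size $m$. So for given rectangles there are $(2c)^{O(1)}$ possibilities for the fixed nodes, their symbols and the list. This gives $n(2c)^{O(1)}$ subproblems, each with $(2c)^{O(1)}$ choices. The initial subproblem has $(2c)^{O(1)}$ shifts, each with $O(n)$ parts. Storing computed values gives the stated cost.

*The value is at least $F_\theta(M)^p$.* It suffices to find, for each $x$, a terminal subproblem at $a=a(x)$ in which $\psi_x\ge\varphi_x(w(\rho_M(x)))$.

Suppose $w(\rho_M(x))\ge\mu_x$. Follow the tiles containing $a$, so that $a\in R_0$ throughout. Every required set on the path of $x$ is listed on this branch, and is handed down until one of its sites is painted. Hence $\rho_M(x)\le\overline\rho(x)$ at the end of the branch. This suffices, as $\varphi_x$ is nondecreasing to the right of $\mu_x$.

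Suppose instead that $\rho_M(x)=\rho(x,b)<\mu_x$ with $b\in M$. It suffices to find a terminal subproblem at $a$ in which $b$ is not forbidden on the path of $x$. Follow a branch on which $b$ is painted, for as long as $a$ stays in $R_2$. If it stays to the end, then $a=b$ and we are done.

Otherwise, at some stage $j$ the branch takes a tile with $b\in T^{(1)}$ and $a\notin T^{(2)}$, so $|a-b|>7K2^j$. From that stage on, follow the tiles containing $a$. An active node that contains $a$ and has $b$ in its scope has side larger than $2^j$. Its scope meets both $T^{(2)}$ and the tile of $a$, so it is shared. This node and its ancestors therefore keep the same symbols to the end of both branches. Since $b$ was painted, the node does not forbid $b$.

*The value is at most $(1+\epsilon)\|\psi\|^p$ for any labelling obeyed by an image $B$.* Take independent uniform shifts, one for each stage, and take all symbols from the labelling. Choose a point of $B$ in each required set, and always hand the set to the tile containing that point.

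This is permitted if the point lies in $R_1$ when the set is first listed. Let $Q$ be its node, and let $T$ be a tile taken earlier on the branch, at stage $j$. Then $Q$ meets $T$ and was not shared at that stage. If its side is less than $2^j$, then $V(Q)\subseteq T^{(1)}$. Otherwise $V(Q)$ meets no other tile, so $V(Q)\subseteq T$. Hence $V(Q)\cap\Lambda\subseteq R_1$, as needed. Only points of $B$ are painted, so no painted site is forbidden.

The number of terminal subproblems at a site $a$ is the product, over the stages, of the number of tiles with $a\in T^{(2)}$. The factors are independent, and each has mean at most $(1+28K/W)^2$. By (18), the expected total value is at most $(1+\epsilon)\|\psi\|^p$, and so is the optimal value. $\square$

We add a remark on arithmetic. The proofs remain valid, with other constants, if $D$ and $z$ are rounded up to rationals within a factor $2$, and the charges within a factor $1+\epsilon$. All remaining comparisons involve algebraic numbers of bounded degree. For $p=2$ with rational $c$ and $\mu_x$, the scheme therefore runs on a Turing machine in time polynomial in $c$ and the input length.

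## 6 Limits of Computation

Theorem 1 cannot be made exact, nor extended to $p=\infty$, unless P = NP.

**Theorem 2**

1. *Let $p=2$, and let $c>1$ be a fixed rational or $c=n$. Take an Ising prior and independent Gaussian noise, with any fixed rational inverse temperature and positive variance. Computing an OBE from the data is NP-hard.*
2. *Let $c\ge3$ and take the loss $\max_x|w(d_B(x))-w(d_X(x))|$, with $X$ uniform on a given list of images. Unless P = NP, minimizing the risk has no polynomial-time approximation scheme.*

**Proof:** 1. Finding a maximum independent set is NP-hard in planar graphs of degree at most three (Garey and Johnson 1977). Such a graph can be drawn in polynomial time on a grid of polynomial size, with edges as internally disjoint grid paths (Valiant 1981). Enlarge the drawing by a factor $16$ and leave a margin around it. Along the paths let *vertex sites* and *edge sites* alternate, the original vertices being vertex sites.

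Make one detour on each original edge, in the middle of a straight stretch. In local coordinates, replace the edge site $(1,0)$ between the vertex sites $(0,0)$ and $(2,0)$ by a vertex site $(1,1)$ and edge sites $(0,1)$ and $(2,1)$. Every original edge is now subdivided an even number of times, which changes the independence number by a known amount.

Each edge site has its two endpoints among its four nearest neighbors. Call the other two neighbors *guards*, and call all remaining sites *ground*. Every vertex site and every guard has a ground site at distance $1$. Every edge site has one at distance $\sqrt2$.

Put $\alpha=w(\sqrt2)-1$ and $\pi_0=1/2+\alpha^2/10$. Consider the law under which ground is black, guards and edge sites are white, and vertex sites are independently white with probability $\pi_0$. For an image with these prescribed colors and with set $I$ of white vertex sites,
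$$\|w(d_B)-\mu\|^2=\text{const}-\tfrac15\alpha^2|I|+\alpha^2(1-2\pi_0^2)\,\#\{\text{edges inside }I\}.$$
As $1-2\pi_0^2>2/5$, the minimizers among these images are the maximum independent sets, by a margin of at least $\alpha^2/5$.

In any other image, correct all sites that violate their prescribed colors. Each contributed at least $1$ before the correction. Afterwards ground sites and guards contribute nothing, vertex sites contribute no more than before, and each edge site contributes less than $1/10$. An edge site is affected only if its $3\times3$ neighborhood contained a violation. So the correction gains at least $1/10$.

Finally we approximate this law by a posterior. Give the sites with prescribed colors data of the appropriate sign and of size $C\log n$. For large $C$, they all have their prescribed colors with posterior probability $1-O(n^{-10})$. Given this event the vertex sites are independent, since no two are adjacent. Rational data of length $O(\log n)$ make each of them white with probability $\pi_0+O(n^{-10})$. The objective then changes by $o(1)$, uniformly in $B$, so for large $n$ an OBE yields a maximum independent set.

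2. This loss is the Hausdorff distance truncated at $c$. Minimum vertex cover in cubic graphs has no polynomial-time approximation scheme unless P = NP (Alimonti and Kann 2000). Given such a graph with $N$ vertices, form one image $X_i$ per vertex, on a single row of sites. For each edge $ij$ reserve four consecutive sites $0,1,2,3$, ten sites away from the other reserved ones. There $X_i$ is black at $0$, $X_j$ at $3$, and every other image at $1$ and $2$.

Given a cover of size $m$, paint for each edge the reserved site at distance $2$ from the black site of a covering endpoint. The total loss is at most $N+m$.

Conversely, the losses $l_i$ of any image satisfy $l_i+l_j\ge3$ on edges. Each is an integer or equals $c$, and at most one is zero. So $\{i:l_i\ge2\}$ is a cover of size at most $\sum l_i-N+1$. Every cover has size at least $N/2$, so a scheme for the risk would give one for vertex cover. $\square$

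Euclidean distance enters Theorem 1 through Lemmas 1 to 4, and the plane is essential in Lemma 2, where one slope orders the points of a block. We do not know whether the theorem holds for the shortest path metric or in three dimensions, nor whether the exponent of $c$ can be made independent of $\epsilon$.
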